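# ON THE ROCKAFELLAR DERIVATIVE OF MARGINAL FUNCTIONS AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set where the Rockafellar derivative of a lower semicontinuous function on $\mathbb R^n$ is proper, that is, where its Clarke and limiting subdifferentials are nonempty. For $n\ge2$ we construct a continuous function for which this set lies in countably many lines, which answers a question of Rifford. For the marginal function $\min\{f(y)\mid g(y)\le a,\ h(y)=b\}$, with $f$ coercive, $f,g$ locally Lipschitz and $h\in C^k(\mathbb R^d,\mathbb R^q)$, $k\ge1$, we prove that the derivative is proper at almost every feasible $(a,b)$ if $q\le1$ or $2(k-1)\ge d-q$. For every other triple $(d,q,k)$ we give a counterexample. The proof rests on a Sard theorem for conormal directions. An application concerns finite-dimensional controls of hemivariational inequalities that are strongly monotone up to a term of rank one.

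## 1. Introduction

The object of this paper is the marginal function

$$\varphi_F(x)=\inf\{f(x,y)\mid y\in F(x)\},\tag{1.1}$$

where $F$ is a set-valued map from $\mathbb R^n$ into $\mathbb R^d$.

Hiriart-Urruty [8] estimated the generalized gradient of $\varphi_F$ in the Lipschitz case. Non-Lipschitz cases were treated by Rockafellar [14], Thibault [17] and Luu [11]. In [11] the Rockafellar derivative $\varphi_F^\uparrow$ is bounded from above along a selection of minimizers. Such bounds carry quantitative information only where the derivative is *proper*, that is, where $\varphi_F^\uparrow(x;0)>-\infty$. These points are dense in the domain of a lower semicontinuous function [15, Corollary 8.10]. We ask when they have full measure in it.

For right-hand side perturbations of inequality constraints, a positive answer follows from Clarke's theorem on generic calmness [2]. For $q$ equality constraints of class $C^k$, the classical approach uses Sard's theorem and needs $k-1\ge d-q$; see Spingarn and Rockafellar [16], and Ioffe [9, Section 8] for semialgebraic data. Rifford [13, Proposition 2.8] gave a positive answer for every continuous function of one variable and applied it to abnormal minimizers in sub-Riemannian geometry. He asked whether the same holds in higher dimension [13, Sections 2.4 and 5.1].

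Our main results are the following.

1. The answer to Rifford's question is negative for every $n\ge2$. The derivative of a continuous function can be improper outside countably many lines. This is optimal: for real-valued lower semicontinuous functions, the set where it is proper has positive length in every ball (Theorem 2.2). For continuous functions in $W^{1,p}_{\rm loc}(\mathbb R^n)$, $n\ge3$, properness almost everywhere is guaranteed exactly when $p>n-1$ (Theorem 2.3).

2. Suppose that $f$ is locally Lipschitz, the problem is level-bounded, and the graph of $F$ is $C^k$-stratified of dimension at most $n+r$. If $r\le2(k-1)$, then $\varphi_F^\uparrow$ is proper at almost every point of the domain (Theorem 4.1). For nonlinear programs with a coercive objective the condition becomes $2(k-1)\ge d-q$, and the inequality constraints need only be locally Lipschitz (Theorem 4.2). Thus Sard's requirement on $k-1$ is halved. The bound is sharp for $q\ge2$ (Theorem 4.3) and unnecessary for $q\le1$.

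Below Sard's threshold the constraints may degenerate at a continuum of minimizers, and all the degenerate directions have to be controlled at once. Theorem 3.1 does this. It strengthens the Lebesgue measure case of Federer's rank theorem [5, 3.4.3], with no extra smoothness.

Section 2 deals with general functions and Section 3 with the Sard theorem. Section 4 is concerned with marginal functions. Section 5 gives applications to multiplier rules and to hemivariational inequalities.

## 2. The Rockafellar derivative of lower semicontinuous functions

Functions are lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$, and $B$ is the open unit ball.

DEFINITION 2.1. The Rockafellar derivative of $\varphi$ at $x\in\operatorname{dom}\varphi$ in the direction $v$ is

$$\varphi^\uparrow(x;v)=\lim_{\varepsilon\downarrow0}\ \limsup_{\substack{x'\to x,\ \varphi(x')\to\varphi(x)\\ \lambda\downarrow0}}\ \inf_{w\in v+\varepsilon B}\frac{\varphi(x'+\lambda w)-\varphi(x')}{\lambda}.$$

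We write $\hat\partial$, $\partial$, $\partial^\infty$ and $\overline\partial$ for the Fréchet, limiting, singular and Clarke subdifferentials. The *limiting* normal cone to $C$ is $N_C$, and $\delta_C$ is the indicator function. Put

$$D(\varphi)=\{x\in\operatorname{dom}\varphi\mid\partial\varphi(x)\ne\emptyset\}.$$

The Clarke normal cone to $\operatorname{epi}\varphi$ is the closed convex hull of the limiting one. Hence, by [3, Section 2.9] and [15, Theorem 8.9],

$$x\in D(\varphi)\iff\overline\partial\varphi(x)\neq\emptyset\iff\varphi^\uparrow(x;0)>-\infty .$$

On $D(\varphi)$ the function $\varphi^\uparrow(x;\cdot)$ is the support function of $\overline\partial\varphi(x)$. Elsewhere it takes no finite value.

We shall use three rules from [15, Theorems 1.17, 10.6, 10.13 and Corollary 10.9].

**(R1)** If $\psi(t)=\varphi(x+te)$ and $\partial^\infty\varphi(x)\cap e^\perp=\{0\}$, then $\partial\psi(0)\subset\{\langle\xi,e\rangle\mid\xi\in\partial\varphi(x)\}$.

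**(R2)** If $f$ is locally Lipschitz, then $\partial(f+\varphi)\subset\partial f+\partial\varphi$ and $\partial^\infty(f+\varphi)\subset\partial^\infty\varphi$.

**(R3)** Let $\Phi$ be *level-bounded*, meaning that $\{(x,y)\mid |x|\le c,\ \Phi(x,y)\le c\}$ is bounded for each $c$. Then $\varphi=\inf_y\Phi(\cdot,y)$ is lower semicontinuous, and the infimum is attained on $\operatorname{dom}\varphi$. Each $\xi\in\partial\varphi(x)$ satisfies $(\xi,0)\in\partial\Phi(x,y)$ for some minimizer $y$. The same holds with $\partial^\infty$ in place of $\partial$.

The next lemma is a form of the Denjoy–Young–Saks theorem. For continuous functions it is essentially [13, Proposition 2.8], from which we also take the idea of arguing along lines.

LEMMA 2.1. *Let $\psi$ be lower semicontinuous on an open interval. For almost every $t\in\operatorname{dom}\psi$, either $\psi$ is differentiable at $t$, or there are local minimizers $t_i\to t$ with $\psi(t_i)\to\psi(t)$. In both cases $\partial\psi(t)\neq\emptyset$.*

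PROOF. Suppose the second alternative fails at $t$. By lower semicontinuity, there are an open interval $I\ni t$ with rational endpoints and a rational $c>\psi(t)$ such that $\psi$ has no local minimizer in $I$ with value below $c$.

Put $\chi=\min(\psi,c)$. For $s_1<s<s_2$ in $I$ we have $\chi(s)\ge\min(\chi(s_1),\chi(s_2))$, since otherwise a minimizer of $\chi$ on $[s_1,s_2]$ would be such a local minimizer. So $\chi$ is quasiconcave on $I$. It is therefore monotone on each of at most two intervals covering $I$, and differentiable almost everywhere in $I$. If $\chi$ is differentiable at a point where $\chi<c$, then $\chi=\psi$ near that point. Since there are only countably many pairs $(I,c)$, the lemma follows. ∎

THEOREM 2.1. *Let $\varphi$ be lower semicontinuous on $\mathbb R^n$. Then $D(\varphi)$ contains almost every $x\in\operatorname{dom}\varphi$ for which there is $e\ne0$ with*

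$$\partial^\infty\varphi(x)\cap e^\perp=\{0\}.\tag{2.1}$$

PROOF. The cone $\partial^\infty\varphi(x)$ is closed, so (2.1) is an open condition on $e$, and rational vectors $e$ suffice. Fix one, and let $E$ be the set of $x\in\operatorname{dom}\varphi\setminus D(\varphi)$ satisfying (2.1). The set $E$ is Borel, because $N_{\operatorname{epi}\varphi}$ has closed graph and $x\mapsto(x,\varphi(x))$ is Borel.

By (R1), the restriction of $\varphi$ to a line parallel to $e$ has empty limiting subdifferential at each point of $E$ on that line. By Lemma 2.1 and Fubini's theorem, $E$ is null. ∎

Without (2.1), the set $D(\varphi)$ can be very small.

THEOREM 2.2. *(i) If $\varphi:\mathbb R^n\to\mathbb R$ is lower semicontinuous, then $\mathcal H^1(D(\varphi)\cap(x_0+RB))\ge R$ for all $x_0$ and $R>0$.*

*(ii) For every $n\ge2$ there is $\varphi:\mathbb R^n\to\mathbb R$ such that $D(\varphi)$ lies in countably many lines and*

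$$|\varphi(x)-\varphi(x')|\le C|x-x'|\log\frac1{|x-x'|}\qquad(0<|x-x'|\le1/2).$$

PROOF. (i) The function $\psi(r)=\min\{\varphi(x)\mid|x-x_0|=r\}$ is finite and lower semicontinuous on $(0,\infty)$. By Lemma 2.1, for almost every $r$ there are $r_i\to r$ with $\psi(r_i)\to\psi(r)$ and a convergent sequence $s_i\in\hat\partial\psi(r_i)$.

Let $x_i$ attain $\psi(r_i)$. Since $\varphi\ge\psi(|\cdot-x_0|)$ with equality at $x_i$, we have $s_i(x_i-x_0)/r_i\in\hat\partial\varphi(x_i)$. Along a subsequence $x_i\to x$ with $|x-x_0|=r$, and $\varphi(x)\le\lim\varphi(x_i)=\psi(r)\le\varphi(x)$. Hence $x\in D(\varphi)$. Thus the 1-Lipschitz function $|\cdot-x_0|$ maps $D(\varphi)$ onto a set of full measure in $(0,\infty)$, which gives (i).

(ii) Let $\Gamma_j$ be the set of points with at least $n-1$ coordinates in $2^{-j}\mathbb Z$. These are increasing closed sets, and each is a countable union of lines. The function

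$$\rho(x)=1+\#\{j\ge0\mid x\notin\Gamma_j\}$$

is lower semicontinuous. It is at most $j+1$ on $\Gamma_j$, and infinite outside $\Gamma=\bigcup_j\Gamma_j$. Define $\varphi(x)$ as the infimum of the cost $\int_\gamma\rho\,ds$ over rectifiable curves $\gamma$ from $0$ to $x$.

Let $x^{(j)}=2^{-j}\lfloor2^jx\rfloor$, coordinatewise. The points $x^{(i-1)}$ and $x^{(i)}$ are joined in $\Gamma_i$ by a polygon of length at most $n2^{-i}$. Concatenating these polygons joins $x^{(j)}$ to $x$ at a cost of at most

$$\sum_{i>j}n(i+1)2^{-i}=n(j+3)2^{-j}.$$

If $|x-x'|\le2^{-j}$, then $x^{(j)}$ and $x'^{(j)}$ are joined in $\Gamma_j$ at a cost of at most $n(j+1)2^{-j}$. So $\varphi$ is finite and has the stated modulus of continuity.

Let $x\ne0$ and $0<M<\rho(x)$. For small $r$, the closed ball of radius $r$ about $x$ omits $0$, and $\rho>M$ on it. Every curve from $0$ to $x$ crosses its boundary, so

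$$\varphi(x)\ge\min_{|x'-x|=r}\varphi(x')+Mr.$$

Hence $|\xi|\ge\rho(x)$ for every $\xi\in\hat\partial\varphi(x)$. Since $\rho$ is lower semicontinuous, the same holds for $\xi\in\partial\varphi(x)$. Therefore $D(\varphi)\subset\Gamma$. ∎

The function in (ii) is Hölder continuous of every order below one. In the Sobolev scale there is a critical exponent. The use of spheres in part (i) below is classical; see Goffman and Ziemer [6].

THEOREM 2.3. *(i) Let $n\ge2$ and let $\varphi\in W^{1,p}_{\rm loc}(\mathbb R^n)$ be continuous, where $p>n-1$, or $n=2$ and $p=1$. Then the weak gradient satisfies $\nabla\varphi(x)\in\partial\varphi(x)$ almost everywhere.*

*(ii) For $n\ge3$ there is a continuous $\varphi\in W^{1,n-1}_{\rm loc}(\mathbb R^n)$ such that $\mathbb R^n\setminus D(\varphi)$ has positive measure.*

PROOF. (i) We may take $p<\infty$. For almost every $x$, the functions

$$\varphi_r(z)=r^{-1}\big(\varphi(x+rz)-\varphi(x)\big)-\langle\nabla\varphi(x),z\rangle$$

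tend to $0$ in $W^{1,p}(2B)$ as $r\downarrow0$ [4, Section 6.1]. By Fubini's theorem and the Sobolev embedding on spheres, there are $s_r\in(1,2)$ and $\varepsilon_r>0$, $\varepsilon_r\to0$, with $|\varphi_r|\le\varepsilon_r$ on $\{|z|=s_r\}$. The function $\varphi_r+2\varepsilon_r|z|^2$ vanishes at $0$ and is positive on that sphere. So it has a local minimizer $z_r\in2B$, and $\nabla\varphi(x)-4\varepsilon_rz_r\in\hat\partial\varphi(x+rz_r)$. Let $r\downarrow0$.

(ii) For $j\ge1$ put $r_j=8^{-j}$, with $r_0=1$, and set $G_j=\Gamma_{3j}$, $\beta_j=njr_{j-1}$ and

$$V_j(x)=2\beta_j-j\operatorname{dist}_{\ell^1}(x,r_{j-1}\mathbb Z^n).$$

Then $\beta_j\le V_j\le2\beta_j$, $2\beta_{j+1}<\beta_j$, and $V_j$ is $j\sqrt n$-Lipschitz. For $\Lambda,\tau>0$ let

$$\theta(t)=\Big(1-\Lambda^{-1}\log\big(1+(e^\Lambda-1)t/\tau\big)\Big)_+ .$$

On $(0,\tau)$ we have $(1-e^{-\Lambda})/(\Lambda\tau)\le-\theta'(t)\le1/(\Lambda t)$. Consequently $\int_0^\tau|\theta'|^{n-1}t^{n-2}dt\le\Lambda^{2-n}$.

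Put $w_j=V_j\,\theta(\operatorname{dist}(\cdot,G_j))$ and $T_j=\{\operatorname{dist}(\cdot,G_j)\le\tau\}$. For each $j$, choose first $\Lambda$ large and then $\tau$ small, so that

$$\|\nabla w_j\|_{L^{n-1}([0,1]^n)}\le2^{-j},\qquad|T_j\cap[0,1]^n|\le2^{-j-1},\qquad-\beta_j\theta'\ge j(1+\sqrt n)\ \text{ on }(0,\tau).$$

The periodic function $w=\sup_jw_j$ is continuous and belongs to $W^{1,n-1}_{\rm loc}$. Put $\varphi=-w$.

Take $x\notin\bigcup_jT_j$; such points form a set of positive measure. Fix $J\ge2$ and let $z$ be so close to $x$ that $z\notin T_1\cup\dots\cup T_{J-1}$. We claim that $|\xi|\ge J$ for all $\xi\in\hat\partial\varphi(z)$.

If $w(z)=0$, then for every $j$ there is a point within $\sqrt n\,r_j$ of $z$ where $w\ge\beta_j=8njr_j$. So $\hat\partial\varphi(z)$ is empty. Otherwise $w(z)=w_j(z)>0$ for some $j\ge J$, and it suffices to find a unit direction in which $w_j$ increases at rate at least $j$.

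- If $z\notin G_j$, move towards a nearest point of $G_j$.
- If $z\in G_j$, then $z\notin r_{j-1}\mathbb Z^n$, because $w_{j-1}\ge\beta_{j-1}>w_j$ on that lattice. So we can move along $G_j$ in a coordinate direction that decreases the $\ell^1$-distance to the lattice at unit rate.

This proves the claim. As $J$ is arbitrary, $\partial\varphi(x)=\emptyset$. ∎

## 3. A Sard theorem for conormal directions

THEOREM 3.1. *Let $M$ be a second countable $C^k$ manifold of dimension $m$, and let $h:M\to\mathbb R^n$ be of class $C^k$, $k\ge1$. Let $0\le j\le n-1$ and*

$$(j+1)(k-1)\ge m-n.\tag{3.1}$$

*Then for almost every $(x,e_1,\dots,e_j)\in(\mathbb R^n)^{j+1}$,*

$$\operatorname{Im}Dh(y)+\operatorname{span}(e_1,\dots,e_j)=\mathbb R^n\qquad\text{for all }y\in h^{-1}(x).\tag{3.2}$$

REMARK 3.1. The case $j=0$ is Sard's theorem. Under (3.1), Federer's theorem gives that, for almost every $x$, each space $\operatorname{Im}Dh(y)$ with $y\in h^{-1}(x)$ has codimension at most $j$. Theorem 3.1 adds that one subspace is transversal to all of them simultaneously, although the fibre may be uncountable.

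We follow Yomdin [20] in replacing $h$ by Taylor polynomials on small cubes. The estimate for polynomials comes from writing a volume form in terms of the contact form $\sum\mu_i\,dx_i$.

LEMMA 3.1. *Fix $m,n,k$, $0\le j\le n-1$ and $R\ge1$. There is a constant $C$ with the following property. Let $0<\eta\le1$, and let $P:\mathbb R^m\to\mathbb R^n$ be a polynomial map of degree at most $k$ with $|P|\le R$ on $[0,1]^m$. Let $A\subset\mathbb R^{n+j}$ consist of the points $(x,\mu_1,\dots,\mu_j)$ for which there are $y\in[0,1]^m$ and $\mu_{j+1},\dots,\mu_n$ such that*

$$\mu_n=1,\qquad|\mu|\le R,\qquad|x-P(y)|\le\eta,\qquad|DP(y)^T\mu|\le\eta.$$

*Then $|A|\le C\eta^{j+1}$.*

PROOF. We use three facts about semialgebraic sets [18, Chapters 3, 6 and 7]. Semialgebraic choice functions exist. Semialgebraic functions are $C^2$ outside a set of lower dimension. The number of connected components is bounded in any semialgebraic family.

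Choose $y$ and $\mu$ as functions on $A$ that are jointly semialgebraic in the point of $A$, in $\eta$, and in the coefficients of $P$. For fixed $P$ and $\eta$ they are $C^2$ on an open set $U\subset A$ of full measure. Put $w=(x-P(y))/\eta$ and

$$u=\big(\eta^{-1}DP(y)^T\mu,\ \mu\big),\qquad v=(y,w).$$

All components of $u$, $v$ and $x$ are bounded by $R+1$. Differentiating $x=P(y)+\eta w$ gives, on $U$,

$$\alpha:=\sum_{i=1}^n\mu_i\,dx_i=\eta\sum_{s=1}^{m+n}u_s\,dv_s.\tag{3.3}$$

Let $\omega=dx_{j+1}\wedge\dots\wedge dx_{n-1}$, with $\omega=1$ if $j=n-1$. Since $\mu_n=1$, we have $d\alpha=\sum_{i<n}d\mu_i\wedge dx_i$. The factor $\omega$ annihilates the terms with $i>j$. Hence

$$\alpha\wedge(d\alpha)^j\wedge\omega=\pm j!\,dx_1\wedge\dots\wedge dx_n\wedge d\mu_1\wedge\dots\wedge d\mu_j.\tag{3.4}$$

The right side is $\pm j!$ times the volume form of $\mathbb R^{n+j}$.

By (3.3), the left side is $\eta^{j+1}$ times a sum of at most $(m+n)^{j+1}$ terms $u_s\,d\phi_1\wedge\dots\wedge d\phi_{n+j}$, where each $\phi_i$ is a component of $u$, $v$ or $x$. Consider one of these maps $\phi:A\to\mathbb R^{n+j}$. A point of $U$ where $\det D\phi\neq0$ is isolated in its fibre. The fibres form a semialgebraic family, so each contains at most $N$ such points, with $N$ independent of $P$ and $\eta$. The area formula yields

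$$\int_U|\det D\phi|\le N(2R+2)^{n+j}.$$

Integrating the absolute value of (3.4) over $U$ proves the lemma. ∎

PROOF OF THEOREM 3.1. We first show that

$$\Sigma=\{(h(y),\mu_1,\dots,\mu_j)\mid y\in M,\ \mu_n=1,\ Dh(y)^T\mu=0\}$$

is null in $\mathbb R^{n+j}$. By a countable covering, we may assume that $h$ is $C^k$ near $[0,1]^m$ and consider only $y\in[0,1]^m$ and $|\mu|\le R$, with $R$ large.

Divide $[0,1]^m$ into $\delta^{-m}$ cubes $y_0+\delta[0,1]^m$. For each cube put $\tilde h(z)=\delta^{-1}(h(y_0+\delta z)-h(y_0))$, and let $P$ be the Taylor polynomial of $\tilde h$ of degree $k$ at $0$. Since $D^kh$ is uniformly continuous,

$$|\tilde h-P|+|D\tilde h-DP|\le\varepsilon(\delta)\delta^{k-1}\quad\text{on }[0,1]^m,$$

where $0<\varepsilon(\delta)\to0$ and $\varepsilon(\delta)$ does not depend on the cube. For small $\delta$, Lemma 3.1 applies with $\eta=R\varepsilon(\delta)\delta^{k-1}$. After undoing the scaling in $x$, each cube contributes to $\Sigma$ a set of measure at most $C\delta^n\eta^{j+1}$. The total is at most

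$$C'\varepsilon(\delta)^{j+1}\delta^{\,n-m+(j+1)(k-1)},$$

which tends to $0$ by (3.1). Thus $\Sigma$ is null.

Now (3.2) fails exactly when there are $y\in h^{-1}(x)$ and $\mu\ne0$ with $Dh(y)^T\mu=0$ and $\mu\perp e_1,\dots,e_j$. By permuting coordinates, it suffices to treat the tuples for which this happens with $\mu_n=1$. They form a $\sigma$-compact set.

Write $e_s=(e_s',\tau_s)\in\mathbb R^{n-1}\times\mathbb R$. For almost every choice, $e_1',\dots,e_j'$ are linearly independent. Fix such a choice, and change the first $n-1$ coordinates linearly so that these vectors become the first $j$ basis vectors. Then $\mu\perp e_s$ means $\tau_s=-\mu_s$. So the exceptional pairs $(x,\tau)$ form a reflection of the set $\Sigma$ of the transformed map, which is null. Fubini's theorem completes the proof. ∎

## 4. The case of marginal functions

Denote by $\mathcal F$ the graph of $F$.

DEFINITION 4.1. A closed set $\mathcal F$ is *$C^k$-stratified of dimension at most $s$* if it is a countable union of $C^k$ submanifolds $S$ of dimension at most $s$ such that $N_{\mathcal F}(z)\perp T_zS$ for all $z\in S$.

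Closed sets with a locally finite $C^k$ Whitney (a) stratification have this property [1]. An example is a graph defined by $C^k$ equalities and inequalities whose active gradients in $(x,y)$ are linearly independent. Nothing is required of the gradients in $y$ alone.

THEOREM 4.1. *Let $f$ be locally Lipschitz on $\mathbb R^n\times\mathbb R^d$, and let $f+\delta_{\mathcal F}$ be level-bounded. Assume that $\mathcal F$ is $C^k$-stratified of dimension at most $n+r$, where $k\ge1$ and*

$$r\le2(k-1).$$

*Then $\varphi_F^\uparrow(x;\cdot)$ is proper for almost every $x$ with $F(x)\ne\emptyset$.*

PROOF. By (R3), $\varphi_F$ is lower semicontinuous. For $n=1$, Lemma 2.1 applies. Let $n\ge2$, and let $\pi_S:S\to\mathbb R^n$ be the projection $(x,y)\mapsto x$ on a stratum $S$.

Apply Theorem 3.1 with $j=1$ to each of the countably many maps $\pi_S$. By Fubini's theorem, for almost every $x$ there is $e\ne0$ such that

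$$\operatorname{Im}D\pi_S(x,y)+\mathbb Re=\mathbb R^n\quad\text{for all }S\text{ and all }y\text{ with }(x,y)\in S.\tag{4.1}$$

Take such an $x$ with $F(x)\neq\emptyset$, and let $\xi\in\partial^\infty\varphi_F(x)\cap e^\perp$. By (R3) and (R2), $(\xi,0)\in N_{\mathcal F}(x,y)$ for some minimizer $y$. If $S$ contains $(x,y)$, then $(\xi,0)\perp T_{(x,y)}S$, that is, $\xi\perp\operatorname{Im}D\pi_S(x,y)$. Now (4.1) gives $\xi=0$. So (2.1) holds, and Theorem 2.1 finishes the proof. ∎

Next consider the nonlinear program

$$\varphi(a,b)=\inf\{f(y)\mid y\in\mathbb R^d,\ g(y)\le a,\ h(y)=b\},\qquad(a,b)\in\mathbb R^l\times\mathbb R^q.\tag{4.2}$$

The inequality constraints are removed by Clarke's monotonicity argument [2].

THEOREM 4.2. *Let $f$ and $g$ be locally Lipschitz, with $f(y)\to+\infty$ as $|y|\to\infty$. Assume one of the following:*

*(i) $q\le1$ and $h$ is continuous;*

*(ii) $h$ is of class $C^k$, $k\ge1$, and $2(k-1)\ge d-q$.*

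*Then $\varphi^\uparrow((a,b);\cdot)$ is proper for almost every $(a,b)\in\operatorname{dom}\varphi$.*

PROOF. For integers $L\ge1$ put

$$\varphi_L(a,b)=\inf_{w\in\mathbb R^l}\{\varphi(a+w,b)+L|w|_\infty\}=\inf\{f(y)+L|(g(y)-a)_+|_\infty\mid h(y)=b\}.\tag{4.3}$$

The functions $\varphi$ and $\varphi_L$ are lower semicontinuous and bounded below.

We claim that $D(\varphi_L)$ has full measure in $\operatorname{dom}\varphi_L$. In case (i), $\varphi_L$ is uniformly Lipschitz in $a$, so $\partial^\infty\varphi_L\subset\{0\}\times\mathbb R^q$, and Theorem 2.1 applies. In case (ii), the graph $\{(a,b,y)\mid h(y)=b\}$ is a closed $C^k$ manifold of dimension $(l+q)+(d-q)$, and Theorem 4.1 applies.

Let $\mathbf 1=(1,\dots,1)$. The function $t\mapsto\varphi(a+t\mathbf 1,b)$ is nonincreasing. By Fubini's theorem, it is differentiable at $0$ for almost every $(a,b)\in\operatorname{dom}\varphi$. At such a point, since $\varphi$ is bounded below, there is $L$ with

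$$\varphi(a+w,b)\ge\varphi(a+|w|_\infty\mathbf 1,b)\ge\varphi(a,b)-(L-1)|w|_\infty\quad\text{for all }w.$$

Thus $w=0$ is the only minimizer in (4.3). Outside a further null set, we also have $\partial\varphi_L(a,b)\neq\emptyset$. By (R3), the function $(a',b',w)\mapsto\varphi(a'+w,b')+L|w|_\infty$ then has a limiting subgradient at $(a,b,0)$. By (R2) and a linear change of variables, $\partial\varphi(a,b)\ne\emptyset$. ∎

We now show that the threshold is exact. The construction is a variant of Kaufman's singular map of a cube onto a square [10], arranged so that the singular fibres are single points.

THEOREM 4.3. *Let $q\ge2$, $k\ge1$ and $2(k-1)<d-q$. There are $h\in C^k(\mathbb R^d,\mathbb R^q)$, $y_*\in\mathbb R^d$ and a set $E\subset\mathbb R^q$ of positive measure such that, for $F(b)=h^{-1}(b)$ and $f(y)=|y-y_*|^2$, the following hold at each $b\in E$:*

*(i) $F$ has nonempty values near $b$, $F(b)$ is a single point, and every selection of $F$ is continuous at $b$;*

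*(ii) the minimizer has no Lagrange multiplier, and $\varphi_F^\uparrow(b;0)=-\infty$.*

PROOF. Put $m=d-q+2$, so that $m>2k$, and let $N=2^m$. Choose $\rho<1/4$ with $N\rho^k>1$. Inside $(0,1)^m$ choose $N^2=4^m$ disjoint closed cubes $C_\iota$ of side $\rho$, indexed by $\iota\in\{1,\dots,N\}^2$. Let $\sigma_\iota$ be the homothety mapping $[0,1]^m$ onto $C_\iota$.

For $0<\varepsilon\le1/2$ define

$$I_i^\varepsilon=N^{-1}[\,i-1+\varepsilon/2,\ i-\varepsilon/2\,],\qquad Q_\iota^\varepsilon=I^\varepsilon_{\iota_1}\times I^\varepsilon_{\iota_2},\qquad\Phi^\varepsilon=[0,1]^2\setminus\bigcup_\iota\operatorname{int}Q^\varepsilon_\iota.$$

Let $c_\iota^\varepsilon$ be the lower left corner of $Q_\iota^\varepsilon$. The frame $\Phi^\varepsilon$ is a connected finite union of rectangles, and it contains $0$ and all the $c^\varepsilon_\iota$.

We need smooth maps $P^\varepsilon$ of $\mathbb R^m$ onto $\Phi^\varepsilon$, compactly supported in $(0,1)^m$, equal to $c^\varepsilon_\iota$ near $C_\iota$, and bounded in $C^k$ uniformly in $\varepsilon$.

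First let $\varepsilon=1/2$. Take disjoint open subsets of $(0,1)^m$: a neighbourhood of each $C_\iota$, and a ball for each rectangle of the frame. In each of them, compose a bump function with a smooth path in the frame from $0$ to $c_\iota^{1/2}$, or to a corner of the rectangle. In the latter case, use the region where the bump function equals $1$ to sweep out the rectangle smoothly. This defines $P^{1/2}$.

For general $\varepsilon$, take a smooth nondecreasing function $\tau_0$ on $[0,1]$ that maps each $I_i^{1/2}$ onto $[(i-1)/N,i/N]$ and is constant on each remaining interval. Then $\tau_\varepsilon=(1-2\varepsilon)\tau_0+2\varepsilon\operatorname{id}$ is a homeomorphism of $[0,1]$ carrying $I_i^{1/2}$ onto $I_i^\varepsilon$. Put $P^\varepsilon=(\tau_\varepsilon\times\tau_\varepsilon)\circ P^{1/2}$.

Let $\varepsilon_j=(j+2)^{-2}$ and $s_j=N^{-j}\prod_{0\le i<j}(1-\varepsilon_i)$. For a word $\omega$ in the indices $\iota$, let $\sigma_\omega$ be the corresponding composition of homotheties, and $C_\omega=\sigma_\omega([0,1]^m)$. Define

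$$H=\sum_{j\ge0}s_j\sum_{|\omega|=j}P^{\varepsilon_j}\circ\sigma_\omega^{-1}.$$

Terms of the same level have disjoint supports, so level $j$ has $C^k$ norm at most $C(N\rho^k)^{-j}$. Hence $H\in C^k(\mathbb R^m,\mathbb R^2)$. Each level is locally constant near the Cantor set $C_\infty=\bigcap_j\bigcup_{|\omega|=j}C_\omega$, so $DH=0$ on $C_\infty$.

Subdivide $[0,1]^2$ repeatedly, using the pattern $\varepsilon_j$ at step $j$. This gives squares $Q_\omega$ of side $s_{|\omega|}$, with frames $\Phi_\omega$. The set $K=\bigcap_j\bigcup_{|\omega|=j}Q_\omega$ has measure $\prod_j(1-\varepsilon_j)^2>0$. It misses every frame, since each square lies in the interior of its parent.

By construction, $H$ vanishes outside $[0,1]^m$, maps $C_\omega\setminus\bigcup_\iota C_{\omega\iota}$ onto $\Phi_\omega$, and maps $C_\infty$ bijectively onto $K$. Consequently $H(\mathbb R^m)=[0,1]^2$. Each point of $K\subset(0,1)^2$ has exactly one preimage, which lies in $C_\infty$.

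Finally, for $(y',y'')\in\mathbb R^m\times\mathbb R^{q-2}$ put $h(y',y'')=(H(y'),y'')$. Let $E=K\times\mathbb R^{q-2}$ and $y_*=(y'_*,0)$ with $y_*'\notin[0,1]^m$. The fibres of $h$ over points near $b\in E$ are nonempty and uniformly bounded, so (i) follows by compactness.

At the single point $y\in F(b)$, the equation $\nabla f(y)=Dh(y)^T\xi$ would give $2(y'-y'_*)=0$, which is false. So there is no multiplier. By (R3), every $\xi\in\partial\varphi_F(b)$ solves this equation. Hence $\partial\varphi_F(b)=\emptyset$. ∎

REMARK 4.1. The graph in Theorem 4.3 is a $C^k$ manifold of dimension $q+(d-q)$. So the bound on $r$ in Theorem 4.1 is sharp for every $n\ge2$. By (i), this remains so at points with a continuous selection of minimizers, which is the setting of [11, Corollary 2.1].

## 5. Applications

We begin with a multiplier rule that needs no constraint qualification.

COROLLARY 5.1. *In addition to the hypotheses of Theorem 4.2, let $f,g,h$ be of class $C^1$. For almost every feasible $(a,b)$ there are a global minimizer $y$ of (4.2) and $(\lambda,\mu)\in-\partial\varphi(a,b)$ such that*

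$$\nabla f(y)+Dg(y)^T\lambda+Dh(y)^T\mu=0,\qquad\lambda\ge0,\qquad\langle\lambda,g(y)-a\rangle=0.$$

PROOF. By Theorem 4.2 there is $-(\lambda,\mu)\in\partial\varphi(a,b)$. Apply (R3) and (R2). The graph $\mathcal F$ is the preimage of $\mathbb R^l_-\times\{0\}$ under the submersion $(a,b,y)\mapsto(g(y)-a,h(y)-b)$, and computing its normal cone gives the stated relations. ∎

We turn to control problems for hemivariational inequalities, as in [7] and [11, Section 4]. Let $X$ be a real Hilbert space and $\Omega\subset\mathbb R^d$ a closed set. Let $A:X\to X^*$ and $\mathcal B:\mathbb R^d\to X^*$ be bounded linear operators, and let $w_0,e\in X^*$. Let $\Psi:X\to\mathbb R$ be locally Lipschitz, with Clarke derivative $\Psi^0$, and let $J\in C^1(X\times\mathbb R^d)$. For a load parameter $t\in\mathbb R$ consider

$$(P_t)\qquad\begin{aligned}&J(x,u)\to\inf,\qquad u\in\Omega,\\&\langle Ax-\mathcal Bu-w_0-te,v\rangle+\Psi^0(x;v)\ge0\quad(\forall v\in X).\end{aligned}$$

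THEOREM 5.1. *Assume that for some $\kappa\in\mathbb R$ the operator $T(x)=Ax+\overline\partial\Psi(x)+\kappa\langle e,x\rangle e$ is strongly monotone. Then for almost every $t$, every local solution $(x,u)$ of $(P_t)$ has an adjoint state $p\in X$ such that*

$$\big(A^*p-\nabla_xJ(x,u),\ p\big)\in N_{\operatorname{gph}\overline\partial\Psi}(x,\xi),\qquad0\in\nabla_uJ(x,u)+\mathcal B^*p+N_\Omega(u),\tag{5.1}$$

*where $\xi=\mathcal Bu+w_0+te-Ax$.*

PROOF. The monotone operator $T$ is norm-to-weak upper semicontinuous with nonempty convex weakly compact values, so it is maximal. Being strongly monotone, it has a Lipschitz inverse $S:X^*\to X$. For $z=(\sigma,u)\in\mathbb R\times\mathbb R^d$ put

$$w(z)=\mathcal Bu+w_0+\sigma e,\qquad h(z)=\sigma-\kappa\langle e,S(w(z))\rangle,\qquad\theta(z)=J(S(w(z)),u)+\delta_\Omega(u).$$

Through $\sigma=t+\kappa\langle e,x\rangle$, local solutions of $(P_t)$ correspond to local minimizers of $\theta$ on $\{h=t\}$.

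For closed balls $B_1\subset\operatorname{int}B_2$ with rational centres and radii, define the lower semicontinuous marginal function

$$\psi(s)=\inf\{\theta(z)+\operatorname{dist}(z,B_1)^2\mid z\in B_2,\ h(z)=s\}.$$

Let $t$ avoid the null sets given by Lemma 2.1 for all these functions, and let $\bar z$ be a local minimizer of $\theta$ on $\{h=t\}$. We claim that

$$0\in\partial(\theta+\mu h)(\bar z)\quad\text{for some }\mu\in\mathbb R.\tag{5.2}$$

Take balls with $\bar z\in\operatorname{int}B_1$, so small that $\bar z$ minimizes $\theta$ on $B_2\cap\{h=t\}$. If $\psi$ is differentiable at $t$, then (5.2) holds with $\mu=-\psi'(t)$, because $\theta\ge\psi\circ h$ near $\bar z$ with equality at $\bar z$.

Otherwise there are local minimizers $t_i\to t$ of $\psi$ with $\psi(t_i)\to\psi(t)$. Points attaining $\psi(t_i)$ are local minimizers of $\theta+\operatorname{dist}(\cdot,B_1)^2$ on $B_2$. They cluster at a point $z'$ attaining $\psi(t)=\theta(\bar z)$, which must lie in $B_1$. Hence $0\in\partial\theta(z')$. If this second case occurs for arbitrarily small balls, then $0\in\partial\theta(\bar z)$, since $\theta$ is continuous on its closed domain. This proves (5.2).

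Put $x^*=\nabla_xJ(x,u)-\mu\kappa e$. Apply (R2) and the chain rule for a Lipschitz function composed with an affine map [12, Theorem 3.41]. They give $p\in\partial\langle x^*,S\rangle(w(\bar z))$ with

$$\mu+\langle e,p\rangle=0,\qquad0\in\nabla_uJ(x,u)+\mathcal B^*p+N_\Omega(u).$$

By the scalarization formula [12, Theorem 1.90], $(p,-x^*)\in N_{\operatorname{gph}S}(w(\bar z),x)$. The linear isomorphism $(x,\xi)\mapsto(Ax+\xi+\kappa\langle e,x\rangle e,\ x)$ maps $\operatorname{gph}\overline\partial\Psi$ onto $\operatorname{gph}S$. Its adjoint sends $(p,-x^*)$ to

$$(A^*p+\kappa\langle e,p\rangle e-x^*,\ p)=(A^*p-\nabla_xJ(x,u),\ p).$$

This is (5.1). ∎

REMARK 5.1. Let $X=H_0^1(G)$ for a bounded domain $G$, $A=-\Delta$ and $\Psi(x)=\int_Gj(x)$. Suppose that $\overline\partial j$ has linear growth and that $j(s)+cs^2/2$ is convex, with $c\ge0$. Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues. The usual condition for uniqueness of the state is $c<\lambda_1$. Theorem 5.1 applies whenever $c<\lambda_2$, with $e$ the $L^2$-normalized first eigenfunction and $\kappa=\lambda_2-\lambda_1$. It needs neither the continuous selection nor the qualification condition of [11, Theorem 4.1], but it excludes a null set of loads. For smooth nonmonotone laws and distributed controls, see Vexler [19], where normality is obtained by unique continuation.
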